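# Per-Product Price Changes and the Dimension Dependence of Regret in Blind Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miao and Wang (2024) obtain regret $\tilde O(N^{3.25}\sqrt T)$ for network revenue management with $N$ products, $T$ periods and unknown nonparametric demand. Their policy changes each product's price only $O(\ln^2T)$ times. We determine how far such a guarantee can be improved. If each price may change $s\gtrsim\ln T$ times, the minimax regret for $T\ge N^6$ is $\Theta(N\sqrt{T(1+N/s)})$. The best exponent of $N$ under a polylogarithmic budget is therefore exactly $3/2$. The matching policy needs no rank condition on the consumption matrix. We also show that scarce inventory creates a jump in this trade-off. When resources known to bind leave $n$ free dimensions, the minimax regret over long horizons is $\tilde\Theta(n\sqrt{NT/s})$ for $s$ a logarithmic factor below $n$, and $\Theta(n\sqrt T)$ for $s$ a logarithmic factor above $n$.

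## 1. Introduction

In price-based network revenue management (NRM), a retailer sells $N$ products made from $M$ resources over $T$ periods. In period $t$ she posts prices $p_t$, observes demand $y_t$, earns $\langle p_t,y_t\rangle$, and draws $Ay_t$ from a fixed stock. The problem is *blind* when the demand curve $D(p)=\mathbb E[y_t\mid p_t=p]$ is unknown (Besbes and Zeevi 2012).

When demand is smooth and revenue is strongly concave in the demand rates, regret of order $\sqrt T$ is attainable, and attention has turned to the dependence on $N$. Miao and Wang (2021) obtained $\tilde O(N^{3.5}\sqrt T)$ plus terms that grow more slowly in $T$. The algorithm PD-NRM of Miao and Wang (2024), henceforth MW, achieves $\tilde O(N^{3.25}\sqrt T)$ without such terms, provided that $A$ has full row rank. Chang et al. (2025) report a leading term of $\tilde O(N^{2.25}\sqrt T)$, with smoothness measured entrywise. The strongest lower bound we know in a comparable setting is $\Omega(N\sqrt T)$, for smooth strongly convex bandits (Shamir 2013).

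### 1.1. Infrequent updates, counted product by product

MW design PD-NRM around infrequent updates, partly because retailers dislike changing prices. It makes $O(\ln^2T)$ gradient estimates, and each changes any given product's price at most five times. We ask for the best regret of *any* policy that changes each product's price at most $s$ times.

A rough calculation suggests the answer for small $s$. Coordinate differences with step $u$ estimate a gradient with squared bias $Nu^2$ and variance $N^2/(u^2T)$. The best $u$ gives regret $N^{3/2}\sqrt T$. We prove that no adaptive or randomized schedule of a few changes per product does substantially better.

### 1.2. Infrequent updates with binding resources

Suppose that binding resources confine the optimal demand rate to a known affine space of dimension $n<N$. Only $n$ directional derivatives of the revenue then matter. However, moving along one of these directions generally changes every price. We construct networks in which a retailer who cannot afford about $n$ such moves pays an additional factor $\sqrt{N/s}$, even when $n$ is tiny compared with $N$.

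### 1.3. Summary of our contributions

**Matching bounds.** Theorems 1 and 2 give the rates below. The first row holds for $T\ge N^6$, and the others hold once $T$ exceeds a fixed polynomial in $N$.

| Setting | Changes per product | Minimax regret |
|---|---|---|
| General | $s\ge C\ln T$ | $\Theta\big(N\sqrt{T(1+N/s)}\big)$ |
| $n$ free dimensions | $C\ln^2T\le s\le cn/\ln T$ | $\tilde\Theta\big(n\sqrt{NT/s}\big)$ |
| $n$ free dimensions | $s\ge Cn\ln T$ | $\Theta(n\sqrt T)$ |

Within the price-change budget of PD-NRM, the exponent $3.25$ can thus be lowered to $1.5$ and no further. Near $s=n$, the regret falls by a factor $\sqrt{N/n}$, up to logarithms.

**Lower bounds from slowly changing prices.** A price path with few changes has an information matrix that is small on half of all directions. We turn this fact into regret through a van Trees inequality that uses the realized information matrix. A counting argument then gives one network whose free directions are poorly measured by every such path.

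**Demand balancing without a rank condition.** Our policy works for every $M$ and every rank of $A$, a case that MW leave open. The rate in the second row comes from a multilevel gradient estimator over nested groups of products.

### 1.4. Other related works

Limited price changes under demand learning are studied by Cheung et al. (2017), Perakis and Singhvi (2024) and, for networks, Simchi-Levi et al. (2019). These papers count changes of the whole price vector. That count does not detect the trade-off above: our general policy uses $O(N\ln T)$ price vectors whatever the value of $s$. Chen et al. (2016) adjust the prices of few products, but with known demand.

Several of our ingredients come from elsewhere. Separable perturbations of a quadratic appear in Shamir (2013), and the van Trees inequality (Gill and Levit 1995) was applied to pricing by Keskin and Zeevi (2014). Our counting argument is in the spirit of matrix rigidity (Valiant 1977). The advantage of varying many factors at once goes back to Hotelling (1944), and Jamieson et al. (2012) give a coordinate method with error $\tilde O(\sqrt{N^3/T})$.

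Our estimators build on spherical and orthogonal sampling (Flaxman et al. 2005, Shamir 2017, Feng and Wang 2023) and on multilevel Monte Carlo (Giles 2008). Gradient steps in the demand domain are used by Chen and Shi (2023) and Chang et al. (2025). Demand balancing is due to MW, who build on Jasin (2014).

## 2. Problem Formulation and Assumptions

Let $N,T\ge2$. Prices lie in a box $\mathcal P\subset\mathbb R_+^N$. Given the past, $y_t\in\mathbb R_+^N$ is drawn from a law that depends only on $p_t$ and has mean $D(p_t)$, and $\langle p_t,y_t\rangle\le B_r$. The known matrix $A\in\mathbb R_+^{M\times N}$ has rows $a_j$, and the initial stock is $\gamma T$. Sales stop permanently at the first period whose demand cannot be served.

Write $J$ for the Jacobian of $D$, $f(p)=\langle p,D(p)\rangle$ and $\phi=f\circ D^{-1}$. Unmarked norms are Euclidean or operator norms, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. We write $\mathbb B(p,r)$ for a ball and $\Pi_S$ for the projection onto $S$.

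### 2.1. Admissible policies and regret

Policies are non-anticipating and may be randomized. A policy has *budget* $s$ if $\#\{t:p_{t+1,i}\ne p_{t,i}\}\le s$ for every product $i$, almost surely. It has *average budget* $s$ if, on every instance, the expected sum of these counts is at most $Ns$. Our upper bounds meet the first requirement. Our lower bounds assume only the second.

Let $p^*$ maximize $f$ subject to $AD(p)\le\gamma$, and let $d^*=D(p^*)$. Define
$$\mathrm{Reg}=Tf(p^*)-\mathbb E[\text{revenue}].$$
This fluid benchmark dominates the optimal policy in the model of MW (their Proposition 1). The two benchmarks coincide on our hard instances.

### 2.2. Assumptions

**Assumption 1 (demand and revenue).** $D$ is injective and $J$ is $L_D$-Lipschitz, with singular values in $[\sigma_D,B_D]$. The functions $f$ and $\phi$ are $C^2$, with gradients and Hessians bounded by $B_f$ and $B_\phi$ respectively. Moreover $-\nabla^2\phi\succeq\sigma_\phi I$.

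**Assumption 2 (resources).** $\|a_j\|\le B_A$ and $\gamma_j\ge\gamma_{\min}$ for all $j$.

**Assumption 3 (localization).** A compact convex set $P\ni p^*$ and a radius $\rho\le1$ are known such that $P\subset\mathbb B(p^*,\rho)$ and $\mathbb B(p^*,\chi\rho)\subset\mathcal P$, where $\chi=\sqrt2B_D/\sigma_D$.

**Assumption 4 (noise).** $\|y_t-D(p_t)\|\le\sigma$ almost surely, where $\sigma\ge1$.

Assumptions 1–3 follow from those of MW, with $\rho\le1$ fixing the currency unit. In their notation, the noise is bounded by $\min\{2B_r/\underline p,\ \bar d\sqrt N\}$. All parameters are positive and known. The constants $c,C$ may depend on them, but **not** on $N,M,n,T,s,\sigma$ or $\rho$.

**Remark 1.** We track $\rho$ because the price box cannot keep a fixed size as $N$ grows with the other parameters fixed. At $p=\bar p\mathbf 1$, the identity $\nabla f=D+J^\top p$ gives $\sigma_D\bar p\sqrt N\le B_f+B_r/\bar p$. Our hard instances have $\rho\asymp N^{-1/2}$, and the leading terms of our upper bounds do not involve $\rho$.

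### 2.3. Free dimensions

The retailer may know a set $\mathcal E\subset[M]$ of resources that bind at $d^*$. Put
$$K=\{z\in\mathbb R^N:Az\le\gamma,\ \langle a_j,z\rangle=\gamma_j\ \forall j\in\mathcal E\},\qquad \mathcal V=\{z:\langle a_j,z\rangle=0\ \forall j\in\mathcal E\}.$$
We call $n=\dim\mathcal V$ the number of free dimensions and assume $n\ge2$. The setting of MW is $\mathcal E=\emptyset$ and $n=N$.

## 3. Hard Instances and Information Bounds

All proofs are in the supplementary material.

### 3.1. Two networks

Each network has a base price $p^0$, a base demand $d^0$ and a unit vector $w_0$. Prices are $p=p^0+x$ with $\|x\|_\infty\le1/(2\sqrt N)$.

*The slack network.* Take $p^0=d^0=w_0=\mathbf 1/\sqrt N$, $A=w_0^\top$, $\gamma=3$ and $\mathcal E=\emptyset$.

*The tight network.* Let $\bar e=(1,\dots,1,0)/\sqrt{N-1}$, and take $w_0=e_N$, $d^0=\bar e+e_N$ and $p^0=2\bar e+e_N$. Choose an $n$-dimensional subspace $\mathcal V$ that contains $e_N$ and is orthogonal to $\bar e$. Let $M=N-n$, and let $v_1,\dots,v_M$ be the vertices of a centered regular simplex of circumradius $N^{-1/2}$ in $\mathcal W=(\mathcal V+\mathbb R\bar e)^\perp$. If $M=1$, take $v_1=0$. Set $a_j=\bar e+v_j$, $\gamma_j=1$ and $\mathcal E=[M]$. Then $A\ge0$, $\ker A=\mathcal V$ and $Ad^0=\gamma$.

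Fix $\beta=10^{-5}$, a scale $h>0$, and an $N\times N'$ matrix $U$ with orthonormal columns. For $\theta\in[-1,1]^{N'}$ define
$$\psi_\theta(x)=\beta h^2\sum_{i\le N'}\theta_i\sin\frac{(U^\top x)_i}{h},\qquad y=d^0-x+\frac{\zeta\,w_0}{4\langle w_0,p\rangle},$$
where $\zeta\in\{\pm1\}$ has mean $4\psi_\theta(x)$. The expected revenue is
$$f(p)=\langle p^0,d^0\rangle-\langle p^0-d^0,x\rangle-\|x\|^2+\psi_\theta(x).\tag{1}$$

**Lemma 1.** *Let $h\le N^{-1}$ in the slack network and $h\le N^{-2}$ in the tight network. Then Assumptions 1–4 hold with absolute constants, $\sigma=1$, $\rho=1/(8\sqrt N)$ and $P=\mathbb B(p^0,\rho/2)$. All resources in $\mathcal E$ bind. The slack network also satisfies Assumptions 1–5 of MW, with $\bar\rho=2\underline\rho=\rho$.*

*In both networks, the optimal policy earns $Tf(p^*)$, and $x^*=p^*-p^0$ solves $2x^*=\Pi_{\mathcal V}\nabla\psi_\theta(x^*)$. If prices are frozen after a stock-out, every policy satisfies*
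$$\mathrm{Reg}\ge\tfrac12\,\mathbb E\sum_{t\le T}\|p_t-p^*\|^2.$$

### 3.2. Information in slowly changing prices

The usual van Trees inequality involves the *expected* information matrix. That is too weak here, because a random matrix of low rank can have expectation $I$. We need a version that inverts before averaging.

**Lemma 2.** *Let $\Pi$ be an orthogonal projection of rank $n$ in $\mathbb R^{N'}$, and let $\kappa=2+\ln(N'/n)$. Let the $\theta_i$ be independent with density proportional to $(1-\theta_i^2)^\kappa$ on $[-1,1]$. Suppose that vectors $b_t$ with $\|b_t\|_1\le1/2$ are chosen adaptively, and signs $\zeta_t$ with conditional mean $\langle\theta,b_t\rangle$ are observed. Then every estimator $\hat\theta$ satisfies*
$$\mathbb E\|\Pi(\hat\theta-\theta)\|^2\ge\frac{(\mathbb E\operatorname{tr}\Pi\Gamma)^2}{90\kappa n},\qquad\text{where }\ \Gamma=\Big(I+\sum_{t\le T}b_tb_t^\top\Big)^{-1}.$$

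Call a sequence $b_1,\dots,b_T\in[-\nu,\nu]^N$ *slow* if $b_{t+1,i}\ne b_{t,i}$ for at most $2Ns$ pairs $(t,i)$.

**Lemma 3.** *Suppose $s\ge1$, $\nu\le1$ and $\nu^2T(s\wedge N)\le N/200$.*

1. *Every slow sequence has $\operatorname{tr}\Gamma\ge N/3$.*
2. *If also $n<N\le T$ and $s\le cn/\ln T$, the subspace $\mathcal V$ of the tight network can be chosen so that every slow sequence has $\operatorname{tr}\Pi_{\mathcal V}\Gamma\ge n/512$.*

The second part holds for all slow sequences at once. It therefore applies to a retailer who designs her experiments with full knowledge of $A$.

## 4. Algorithm Design and Theoretical Results

The policy first learns a target demand rate, and then uses two balancing prices to steer cumulative demand to that target. The lemmas on estimation and learning describe the process with the stock-out rule ignored. Lemma 7 accounts for stock-outs. The inverse of a singular matrix is read as $0$.

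### 4.1. Gradient estimation with few price changes

Let $g(p)=\nabla\phi(D(p))=J(p)^{-\top}\nabla f(p)$. An estimation routine takes a price $p$ with $\mathbb B(p,\sqrt\varepsilon)\subset\mathcal P$, posts prices in that ball for a predetermined time, and returns $(\hat D,\hat J,\hat g)$. Its *error* is
$$\delta=1\wedge\Big(\|\hat D-D(p)\|^{1/2}+\|\hat J-J(p)\|^2+\|\Pi_{\mathcal V}(\hat g-g(p))\|\Big).$$
It is *$\varepsilon$-accurate* if $\|\delta\|_{L^6}\le C\sqrt\varepsilon$, conditionally on the past.

Let $F=(D,f)$, and let $F'$ be its $(N+1)\times N$ Jacobian at $p$. An estimate of $F'$ supplies $\hat J$, $\hat\nabla f$ and the *plug-in* value $\hat g=\hat J^{-\top}\hat\nabla f$.

A *probe* of length $m$ along a unit vector $v$ posts $p+uv$ and then $p-uv$, for $m$ periods each. It returns $\hat\partial_vF$, the difference of the two sample means of $(y_t,\langle p_t,y_t\rangle)$ divided by $2u$.

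Given an integer $2\le k\le N$, halve $[N]$ repeatedly and as evenly as possible, for as long as all groups keep at least $k$ products. Number the resulting partitions $0,\dots,\ell-1$, from the finest to $\{[N]\}$. A group at level $i$ has between $2^ik$ and $2^{i+1}k$ products, and $\ell\le\log_2N$.

**Algorithm 1 (estimation routines).**

- **Sweep$(k,u,m)$.** Draw a block-diagonal matrix $Q=[q_1,\dots,q_N]$, with an independent Haar rotation on each level-0 group. Group by group, make a probe of length $m$ along each $q_i$. Return $\hat F'=\sum_i(\hat\partial_{q_i}F)q_i^\top$ and the mean observed demand $\hat D$.

- **BlockEst$(k)$.** Run Sweep with $u^2=k\varepsilon/N$ and $m=\lceil\sigma^2k/u^4\rceil$. Use the plug-in $\hat g$.

- **LevelEst$(k)$**, for $k\le n$. Run Sweep with $u^2=k\varepsilon/(\ell n)$ and $m=\lceil\sigma^2k/u^4\rceil$, obtaining $\hat D$ and $\hat F'_0$. For every group $G$ at every level $i$, repeat the following $k$ times, with probes of length $2^im$.
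  - Draw $v$ uniformly from the unit sphere of $\mathbb R^G$.
  - If $i=0$, set $X=|G|(\hat\partial_vF-\hat F_0'v)v^\top$.
  - If $i\ge1$, write $v=\alpha_1v_1+\alpha_2v_2$, where $\alpha_1,\alpha_2\ge0$ and $v_1,v_2$ are unit vectors on the two halves of $G$. Set $X=|G|(\hat\partial_vF-\alpha_1\hat\partial_{v_1}F-\alpha_2\hat\partial_{v_2}F)v^\top$.

  Return $\hat F'=\hat F_0'+\frac1k\sum X$, summed over all draws, and use the plug-in $\hat g$.

- **TangentEst.** Run Sweep$(2,\sqrt\varepsilon,\lceil\sigma^2/(N\varepsilon^2)\rceil)$, obtaining $\hat D$, $\hat J$ and the plug-in $\hat g_0$. Let the columns of $U$ be an orthonormal basis of $\mathcal V$. Put $B=\frac{\sigma_D}2\hat J^{-1}U$, replaced by $0$ if $\|B\|>1$. Run Sweep$(n,\sqrt\varepsilon,\lceil\sigma^2n/\varepsilon^2\rceil)$ on the map $v\mapsto F(p+Bv)$ at $0\in\mathbb R^n$, obtaining an estimate $\hat H$ of $F'B$. Return $\hat D$, $\hat J$ and $\hat g=\hat g_0+\frac2{\sigma_D}U\hat H^\top(-\hat g_0,1)$.

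**Lemma 4.** *In the following ranges, each routine is $\varepsilon$-accurate and lasts at most $CW/\varepsilon^2$ periods.*

| Routine | Range | $W$ | Changes per product |
|---|---|---|---|
| BlockEst$(k)$ | $\varepsilon\le1$ | $\sigma^2N^3/k$ | $\le Ck$ |
| LevelEst$(k)$ | $\varepsilon\le N^{-4}$ | $\sigma^2\ell^3n^2N/k$ | $\le C\ell k$ |
| TangentEst | $\varepsilon\le N^{-4}$ | $\sigma^2n^2$ | $\le Cn$ |

The bias of a sweep may lie entirely in the $n$ directions that matter. The corrections in LevelEst replace most of that bias by random error spread over all $N$ directions.

### 4.2. Primal optimization

Let $\mathcal S=\{p:\operatorname{dist}(p,P)\le\chi\rho,\ \mathbb B(p,\rho/10)\subset\mathcal P\}$. This set is known and contains $P$.

**Algorithm 2 (one epoch).** Start from $p\in P$ and repeat the following $R$ times. Then output $\Pi_P(p)$.

1. Call an estimation routine at the base price $p$.
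2. Compute the target $z=\Pi_K(\hat D+\hat g/B_\phi)$.
3. Replace $p$ by $p+\alpha\hat J^{-1}(z-\hat D)$ if this point lies in $\mathcal S$.

Write $g^*=g(p^*)$ and $\mu=\sigma_\phi/B_\phi$.

**Lemma 5.** *If $r=\|D(p)-d^*\|<\sqrt2B_D\rho$, then $\|p-p^*\|\le r/\sigma_D$. If also $\delta<1$, then*
$$\|z-d^*\|\le(1-\mu)r+C\delta,\qquad \langle g^*,d^*-z\rangle\le C(r+\delta)^2.$$

**Lemma 6.** *There are constants $\alpha$ and $R$ with the following property. Let an epoch start at $p\in P$, and let $\bar\delta$ be its largest error. Then all its base prices are within $C(\|p-p^*\|+\bar\delta)$ of $p^*$, and its output is within $\frac14\|p-p^*\|+C\bar\delta$ of $p^*$.*

The matrix $A$ enters only through $\Pi_K$, which is why its rank is irrelevant.

### 4.3. Demand balancing and the main algorithm

Let $Y_t=y_1+\dots+y_t$.

**Algorithm 3 (main algorithm with accuracy $\varepsilon$).**

1. Put $\varepsilon_j=4^j\varepsilon$, and let $j_0$ be the largest $j$ with $\varepsilon_j\le\rho^2/100$. Starting anywhere in $P$, run epochs $j=j_0,\dots,0$, using an $\varepsilon_j$-accurate routine in epoch $j$.
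2. Let $t_1$ be the elapsed time and $t_2=\lfloor T/2\rfloor$. Let $\tilde p_0,\hat D_0,\hat J,z$ be the base price, estimates and target of the last call.
3. For $i=1,2$, after period $t_i$ switch to the price
$$\tilde p_i=\Pi_{\mathcal P}\big(\tilde p_{i-1}+\hat J^{-1}(z_i-\hat D_{i-1})\big),\qquad z_i=\frac{Tz-Y_{t_i}}{T-t_i},$$
where $\hat D_1$ is the mean demand observed at $\tilde p_1$.

**Lemma 7.** *Let $\tau_j$ be the length of epoch $j$. If $\sigma/\sqrt T\le\varepsilon\le\rho^2/100$ and $\sum_j\tau_j\varepsilon_j\le T\varepsilon/8$, then*
$$\mathrm{Reg}\le CT\big(\varepsilon+\min\{1,\varepsilon^3/\rho^6\}\big).\tag{2}$$

## 5. Regret Analysis

**Theorem 1 (lower bounds).** *Let $s\ge1$.*

*(a) In the slack network, every policy with average budget $s$ has an instance with*
$$\mathrm{Reg}\ge c\min\Big\{\frac TN,\ N^{3/2}\sqrt{\frac{T}{s\wedge N}}\Big\}.$$

*(b) Let $2\le n<N$ and $T\ge N^9$. In every tight network, every policy has an instance with $\mathrm{Reg}\ge cn\sqrt T$.*

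*(c) If in addition $s\le cn/\ln T$, there is a tight network in which every policy with average budget $s$ has an instance with*
$$\mathrm{Reg}\ge\frac{cn}{2+\ln(N/n)}\sqrt{\frac{NT}s}.$$

**Theorem 2 (upper bounds).** *Under Assumptions 1–4, there are policies with budget $s$ and the following guarantees.*

*(a) If $s\ge C\ln T$, then (2) holds with $\varepsilon=\sigma N^{3/2}/\sqrt{(s\wedge N)T}$. In particular,*
$$\mathrm{Reg}\le C\sigma N^{3/2}\sqrt{\frac T{s\wedge N}}\qquad\text{for }T\ge\sigma^2N^3/\rho^6,$$
*and this bound multiplied by $\rho^{-2}$ holds for every $T$.*

*(b) If $s\ge Cn\ln T$ and $T\ge\sigma^2N^{14}/\rho^6$, then $\mathrm{Reg}\le C\sigma n\sqrt T$.*

*(c) If $s\ge C\ln^2T$ and $T\ge\sigma^2N^{14}/\rho^6$, then $\mathrm{Reg}\le C\sigma n\sqrt{NT/(s\wedge n)}\,(\ln T)^{5/2}$.*

On the class of instances with the parameter values of Lemma 1, the two theorems give the table of Section 1.3, with the worst case taken over networks. For the first row, $T\ge N^6$ makes the minimum in Theorem 1(a) equal to its second term, and makes $\varepsilon^3/\rho^6=O(\varepsilon)$. This range includes every horizon for which $N^{3.25}\sqrt T\le T$.

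Theorem 1(a) applies to PD-NRM with $s=O(\ln^2T)$ and gives $\Omega(N^{3/2}\sqrt T/\ln T)$. No variant with polylogarithmically many coordinate-wise gradient estimates can have an exponent below $3/2$. Conversely, MW treat $\rho$, $\underline p$ and $B_r$ as constants. Under that convention, Theorem 2(a) attains the exponent $3/2$ for every $T$ and $M$, with no additional terms. If one instead charges the noise its crudest bound $\sigma=\bar d\sqrt N$, the exponent is $2$.

The proofs combine the preceding lemmas. By Lemma 1, low regret makes the average posted price a good estimator of the free part of $\theta$. Lemmas 2 and 3 exclude such an estimator when $h^4\approx N/(sT)$, at a cost of about $nh^2$ per period. The upper bounds apply Lemma 7 with $\varepsilon\approx\sqrt{W/T}$, for the three values of $W$ in Lemma 4.

## 6. Conclusion

The dependence of regret on the number of products is governed by how often each price may move. Polylogarithmic budgets give the exponent $3/2$, and the exponent $1$ requires order $N$ changes per product. With binding resources, the critical budget is the number of free dimensions, and the regret jumps there.

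Our bounds do not cover budgets below order $\ln T$, and they leave a window of relative width $O(\ln^2T)$ around $s=n$. The horizon thresholds have not been optimized. The tight networks have full row rank but are not uniformly well conditioned. Finally, the hard instances have third derivatives of order $1/h$, so we make no claim about classes with a fixed bound on third derivatives.

# Supplementary Material: Proofs

## EC.1. Proofs of results in Section 3

### EC.1.1. Proof of Lemma 1

*Regularity.* On the box, $\|x\|\le1/2$ and $\langle w_0,p\rangle\in[1/2,3/2]$. Hence $y\ge0$, the revenue is bounded, and $\|y-D(p)\|\le1$. Everywhere on $\mathbb R^N$,
$$|\psi_\theta|\le\beta,\qquad\|\nabla\psi_\theta\|\le\beta\sqrt Nh\le\beta,\qquad\|\nabla^2\psi_\theta\|\le\beta.$$
Put $\omega=\psi_\theta/\langle w_0,p\rangle$, so that $D=d^0-x+\omega w_0$. The quotient rule gives $\|\nabla\omega\|\le6\beta$ and $\|\nabla^2\omega\|\le26\beta$. Thus $D$ is injective, $\|J+I\|\le6\beta$, and $J$ is $26\beta$-Lipschitz.

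By (1), $\|\nabla f\|$, $\|\nabla^2f\|$ and $\|\nabla\phi\|$ are at most $3$. Differentiating $f=\phi\circ D$ twice gives
$$J^\top\nabla^2\phi\,J=-2I+\nabla^2\psi_\theta-\langle\nabla\phi,w_0\rangle\nabla^2\omega.$$
The last two terms have total norm at most $79\beta$. We may therefore take $\sigma_\phi=3/2$, $B_\phi=3$, $\sigma_D=0.9$ and $B_D=1.1$.

*The optimum.* Let $x^*$ maximize the strongly concave function $-\|x\|^2+\psi_\theta(x)$ over $\mathcal V$. Then $2x^*=\Pi_{\mathcal V}\nabla\psi_\theta(x^*)$, so $\|x^*\|\le\beta\sqrt Nh/2\le\rho/2$. We will show that $p^*=p^0+x^*$. Assumption 3 then follows, because the box contains $\mathbb B(p^0,4\rho)$ and $\chi\le3$.

In the slack network, $Ay\le2<\gamma$, so stock never runs out. The point $p^0+x^*$ maximizes $f$, and the regret bound follows from $\nabla^2f\preceq-I$. The constant $\chi$ of MW is also at most $3$, so their assumptions hold with $\Lambda=\{0\}$.

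In the tight network, $Ay=AD(p)=\gamma-Ax$ deterministically. All resources bind at $x^*$. There, $-\nabla f=\bar e-\xi$ with $\xi=\Pi_{\mathcal V^\perp}\nabla\psi_\theta(x^*)$ and $\|\xi\|\le\beta N^{-3/2}$. We can therefore write $\bar e-\xi=\lambda_0(\bar e+v)$, where $\lambda_0\in[1/2,3/2]$, $v\in\mathcal W$ and $\|v\|\le N^{-3/2}$.

For $M>1$ the simplex has inradius $N^{-1/2}/(M-1)$, so it contains $v$. For $M=1$ we have $v=0$. In either case $\bar e-\xi=A^\top\lambda$ for some $\lambda\ge0$ with $\langle\lambda,\gamma\rangle=\lambda_0$. The Lagrangian is stationary at $p^*=p^0+x^*$ and has Hessian at most $-I$. Hence
$$f(p)\le f(p^*)+\langle\lambda,AD(p)-\gamma\rangle-\tfrac12\|p-p^*\|^2,$$
which shows that $p^*$ is the fluid optimum. Posting $p^*$ throughout uses exactly the stock and earns $Tf(p^*)$.

For any policy, let $\tau$ be the number of periods served. The event $\{t\le\tau\}$ is determined by $p_1,\dots,p_t$, so the expected revenue is $\mathbb E\sum_{t\le\tau}f(p_t)$. Since $\sum_{t\le\tau}AD(p_t)\le\gamma T$,
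$$Tf(p^*)-\sum_{t\le\tau}f(p_t)\ge\tfrac12\sum_{t\le\tau}\|p_t-p^*\|^2+(T-\tau)(f(p^*)-\lambda_0).$$
The claim follows because $f(p^*)\ge f(p^0)=3$ and the box has diameter $1$. ∎

### EC.1.2. Proof of Lemma 2

Condition on all observations and on the learner's randomness. This fixes $\Gamma$ and $\hat\theta$. The posterior density is
$$\pi(\theta)\propto\prod_i(1-\theta_i^2)^\kappa\prod_t(1+\zeta_t\langle\theta,b_t\rangle).$$
It is $C^2$, and both $\pi$ and $\nabla\pi$ vanish on the boundary of the cube. With $S=\nabla\ln\pi$, integration by parts gives
$$\int\langle\Pi(\hat\theta-\theta),\Pi\Gamma S\rangle\,\pi=\operatorname{tr}\Pi\Gamma,\qquad\int SS^\top\pi=-\int(\nabla^2\ln\pi)\,\pi.$$
Taking full expectations and applying Cauchy–Schwarz,
$$(\mathbb E\operatorname{tr}\Pi\Gamma)^2\le\mathbb E\|\Pi(\hat\theta-\theta)\|^2\cdot\mathbb E\operatorname{tr}\big(\Gamma\Pi\Gamma(-\nabla^2\ln\pi)\big).$$
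To bound the last factor, differentiate directly:
$$-\nabla^2\ln\pi\preceq4\kappa\operatorname{diag}\big((1-\theta_i^2)^{-2}\big)+4\sum_tb_tb_t^\top.$$
The second term contributes $4\operatorname{tr}\Pi(\Gamma-\Gamma^2)\le n$.

For the first term, the diagonal entries of $\Gamma\Pi\Gamma$ lie in $[0,1]$ and sum to at most $n$. Also $\mathbb E(1-\theta_i^2)^{-\kappa}\le\kappa+1$, because $\int_{-1}^1(1-u^2)^\kappa du\ge2/(\kappa+1)$. Hölder's inequality with exponent $\kappa/2$, followed by Jensen's inequality, bounds the contribution by
$$4\kappa n\Big(\frac{N'(\kappa+1)}n\Big)^{2/\kappa}\le12e^2\kappa n.$$
Finally, $12e^2\kappa n+n\le90\kappa n$. ∎

### EC.1.3. Proof of Lemma 3

*Part 1.* Let $q=\lfloor N/2\rfloor\ge N/3$. Cut the horizon into at most $q$ intervals of length at most $\lceil T/q\rceil$. Let $\Pi_0$ project onto the orthogonal complement of the first vectors of these intervals. Its rank is at least $N/2$.

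In an interval containing $S$ coordinate changes, each $b_t$ differs from the first vector in at most $S$ coordinates, so $\|\Pi_0b_t\|^2\le4\nu^2S$. Each interval has at most $T/q$ periods after its first. Therefore
$$\sum_t\|\Pi_0b_t\|^2\le\min\{4\nu^2(T/q)\cdot2Ns,\ \nu^2TN\}\le24\nu^2T(s\wedge N)\le N/6.$$
Since $\Gamma\succeq I-\sum_tb_tb_t^\top$, we get $\operatorname{tr}\Gamma\ge\operatorname{tr}\Pi_0\Gamma\ge N/2-N/6$.

*Part 2.* For small $c$, the hypothesis forces $n\ge24$. Round all entries toward zero to multiples of $1/(2048NT)$. This preserves slowness. It changes $\sum_tb_tb_t^\top$, and hence $\Gamma$, by at most $1/1024$ in norm. A rounded slow sequence is specified by its first vector and by the time, coordinate and new value of each change. There are thus at most $\exp(CNs\ln T)$ of them.

Let $Z$ have $n-1$ independent columns, each standard Gaussian in $\{\bar e,e_N\}^\perp$. Fix a rounded slow sequence, and let $\lambda_i\in[0,1]$ be the eigenvalues of its $\Gamma$ compressed to that subspace. By Part 1, $\sum_i\lambda_i\ge N/3-2\ge N/4$. Since $\ln(1+2\lambda)\ge\lambda$ on $[0,1]$,
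$$\mathbb Ee^{-\operatorname{tr}Z^\top\Gamma Z}=\prod_i(1+2\lambda_i)^{-(n-1)/2}\le e^{-(n-1)N/8}.$$
So $\operatorname{tr}Z^\top\Gamma Z\ge(n-1)N/16$, except with probability at most $e^{-(n-1)N/16}$. For small $c$, this inequality holds for all rounded slow sequences with probability greater than $1/2$. Also $\|Z\|\le4\sqrt N$ with probability at least $1/2$, by the standard bound $\mathbb E\|Z\|\le2\sqrt N$.

Fix a $Z$ of full column rank with both properties, and let $\mathcal V=\operatorname{range}(Z)+\mathbb Re_N$. Then $\Pi_{\mathcal V}\succeq ZZ^\top/(16N)$. Every slow sequence therefore has
$$\operatorname{tr}\Pi_{\mathcal V}\Gamma\ge\frac{n-1}{256}-\frac n{1024}\ge\frac n{512}.\qquad∎$$

## EC.2. Proofs of results in Section 4

We use three standard facts. Only moments of order $q\le24$ occur, so dependence on $q$ is absorbed into $C$.

- **(F1)** A $1$-Lipschitz function, in Frobenius norm, of a Haar matrix in $SO(k)$ is sub-Gaussian about its mean with parameter $C/\sqrt k$ (Meckes 2019, Theorem 5.17). The case $k=2$ follows from boundedness. Taking one column gives the same statement on the unit sphere.
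- **(F2)** For Euclidean martingale differences $X_i$ and $q\ge2$, we have $\big\|\max_j\|\sum_{i\le j}X_i\|\big\|_{L^q}^2\le C\sum_i\|X_i\|_{L^q}^2$, with $C$ independent of the dimension (Burkholder's inequality; see Pinelis 1994).
- **(F3)** Let $Z$ be an $(N+1)\times N$ random matrix. If $w^\top Zb$ is sub-Gaussian with parameter $\eta$ for all fixed unit $w,b$, then $\|Z\|_{L^q}\le C\eta\sqrt N$. This is the net argument of Vershynin (2018, Section 4.4).

### EC.2.1. Proof of Lemma 4

*Durations and price changes.* A sweep lasts $2Nm$ periods. Each level of LevelEst lasts at most $6Nm$ periods, and the second sweep of TangentEst lasts $2n\lceil\sigma^2n/\varepsilon^2\rceil$ periods. A product leaves its base price only during probes of a group that contains it, or during the $n$ final probes of TangentEst. These counts give the table.

*Sweep.* For $\|v\|\le1$ put
$$r(v)=\frac{F(p+uv)-F(p-uv)}{2u}-F'v.$$
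The function $r$ is odd and $Cu$-Lipschitz, since $F$ has a Lipschitz Jacobian. A probe returns $F'v+r(v)$ plus conditionally centered noise. Let $E=\hat F'-F'$ and $\eta=u/\sqrt k+\sigma/(u\sqrt m)$.

Fix unit vectors $w,b$. Then $w^\top EQb$ equals $\sum_ib_i\langle w,r(q_i)\rangle$ plus noise. The terms of a group $G$ have mean zero by oddness, and their sum is a $Cu\|b_G\|$-Lipschitz function of that group's rotation. By (F1), independence across groups, and the Azuma–Hoeffding inequality for the noise, $w^\top EQb$ is sub-Gaussian with parameter $C\eta$. Together with (F2) and (F3), this gives
$$\|\langle w,Eq_i\rangle\|_{L^q}\le C\eta,\qquad\|E\|_{L^q}\le C\eta\sqrt N,\qquad\|\hat D-D(p)\|_{L^q}\le C\Big(u^2+\frac\sigma{\sqrt{Nm}}\Big).\tag{3}$$
The last bound uses cancellation of the linear terms at $p\pm uq_i$. It is at most $C\varepsilon$ in all three routines.

*The plug-in estimate.* Write $g=g(p)$ and $\bar w=(-g,1)$, so that $F'^\top\bar w=0$ and $\|\bar w\|\le C$. For any estimate of $F'$ with error $\|E\|\le\sigma_D/2$,
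$$\hat g-g=\hat J^{-\top}E^\top\bar w=J^{-\top}E^\top\bar w+O(\|E\|^2).\tag{4}$$
If $\|E\|>\sigma_D/2$, we use instead $\delta\le1\le C\min\{\|E\|,\|E\|^2\}$.

*BlockEst.* Here $\eta\le2\sqrt{\varepsilon/N}$, so $\|E\|_{L^q}\le C\sqrt\varepsilon$. Accuracy follows from (4).

*LevelEst.* Here $\eta\le2\sqrt{\varepsilon/(\ell n)}$. For each group put $R_G=|G|\,\mathbb E[r(v)v^\top]$, with $v$ uniform on the sphere of $\mathbb R^G$. Let $E_0=\hat F_0'-F'$. At level $0$, the mean of $X$ given the past is $R_G-E_0\Pi_{\mathbb R^G}$.

At higher levels the terms in $F'$ cancel. The variables $(\alpha_1,\alpha_2)$, $v_1$ and $v_2$ are independent, each $v_i$ is uniform on the sphere of its half $G_i$, and $\mathbb E\alpha_i^2=|G_i|/|G|$. The conditional mean of $X$ is therefore $R_G-R_{G_1}-R_{G_2}$.

These means telescope. The final error $E$ thus equals $R_{[N]}$ plus the sum of the centered terms $X/k$. By (F1) and Cauchy–Schwarz, for unit $w,b$,
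$$|w^\top R_{[N]}b|\le N\cdot\frac{Cu}{\sqrt N}\cdot\frac1{\sqrt N}=Cu.$$

Now fix a unit vector $w$ and a matrix $H$ with $N$ columns. Let $H_G$ consist of the columns in $G$. For a draw in group $G$ at level $i$, write $X^\top w=|G|\xi v$ with $\xi$ a scalar. We claim that $\|\xi\|_{L^{24}}\le C\eta\sqrt{k/|G|}$. Indeed:

- the terms in $r$ contribute $Cu/\sqrt{|G|}$, by (F1);
- the noise contributes $C\sigma/(u\sqrt{2^im})$;
- at level $0$, the term $\langle w,E_0v\rangle$ contributes $C\eta$, by (F1) and the first bound in (3).

Also $\|Hv\|_{L^{24}}\le C\|H_G\|_F/\sqrt{|G|}$ by (F1). Hence $\|HX^\top w\|_{L^{12}}\le C\eta\sqrt k\,\|H_G\|_F$. Summing over draws, groups and levels with (F2) gives
$$\|HE^\top w\|_{L^{12}}\le Cu\|H\|+C\eta\sqrt\ell\,\|H\|_F.\tag{5}$$
For $H=\Pi_{\mathcal V}J^{-\top}$, we have $\|H\|_F\le\sqrt n/\sigma_D$, so (5) is at most $C\sqrt\varepsilon$. Taking $H=I$ and summing squares over a basis of vectors $w$ gives $\|E\|_{L^{12}}^2\le CN^2\varepsilon\le C\sqrt\varepsilon$. Accuracy follows from (4).

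*TangentEst.* The first sweep has $\eta\le2\sqrt{N\varepsilon}$, so again $\|E\|_{L^{12}}^2\le CN^2\varepsilon\le C\sqrt\varepsilon$. If $\|E\|\le\sigma_D/2$, then $B$ is not replaced by $0$, and $\hat w=(-\hat g_0,1)$ has bounded norm. Since $F'^\top\hat w=J^\top(g-\hat g_0)$,
$$U^\top(\hat g-g)=U^\top(\hat J^{-\top}J^\top-I)(g-\hat g_0)+\frac2{\sigma_D}(\hat H-F'B)^\top\hat w.$$
The first term is $O(\|E\|^2)$ by (4). The second sweep has $\eta\le2\sqrt{\varepsilon/n}$. Conditionally on the first sweep, the first bound in (3) shows that the second term has $L^6$ norm at most $C\sqrt\varepsilon$. ∎

### EC.2.2. Proof of Lemma 5

Let $\mathcal U$ be the open ball of radius $\sqrt2B_D\rho$ about $d^*$. For $d\in\mathcal U$, solve $\dot p=J(p)^{-1}(d-d^*)$ starting from $p^*$. The speed is at most $\|d-d^*\|/\sigma_D<\chi\rho$. The solution therefore stays in $\mathcal P$ until time $1$, when its demand equals $d$. Thus $\mathcal U\subset D(\mathcal P)$, and injectivity gives the first claim. Optimality of $d^*$ then gives $\langle g^*,d^*-z\rangle\ge0$ for all $z\in K$.

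Put $w=\hat D+\hat g/B_\phi$ and $w^*=d^*+g^*/B_\phi$. The map $d\mapsto d+\nabla\phi(d)/B_\phi$ is $(1-\mu)$-Lipschitz on $\mathcal U$, so $\|\Pi_{\mathcal V}(w-w^*)\|\le(1-\mu)r+C\delta$. Since $z-d^*\in\mathcal V$, the projection inequality $\langle w-z,d^*-z\rangle\le0$ yields
$$\|z-d^*\|^2+\frac{\langle g^*,d^*-z\rangle}{B_\phi}\le\|\Pi_{\mathcal V}(w-w^*)\|\,\|z-d^*\|.$$
Both terms on the left are nonnegative, which proves the two bounds. ∎

### EC.2.3. Proof of Lemma 6

Assumption 3 gives $\mathbb B(p^*,1.3B_D\rho/\sigma_D)\subset\mathcal S\subset\mathbb B(p^*,(1+\chi)\rho)$. Let $c_0$ be a small constant. If $\bar\delta>c_0\rho$, both claims follow from the second inclusion.

Otherwise, consider a step with $r=\|D(p)-d^*\|\le1.2B_D\rho$, and call the proposed point $p^+$. We have $\|\hat J-J(p)\|\le\sqrt{c_0}\le\sigma_D/2$. By Lemma 5, $\|p^+-p\|\le C\alpha(r+\bar\delta)$, which is at most $\rho/10$ for small $\alpha$. So $p^+\in\mathcal S$ and the step is accepted. Taylor expansion and Lemma 5 give
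$$\|D(p^+)-d^*\|\le(1-\alpha\mu)r+C\alpha\bar\delta+C\alpha(\sqrt{c_0}+\alpha)(r+\bar\delta),$$
where $C$ does not depend on $\alpha$ or $c_0$. For small $\alpha$ and $c_0$, the right side is at most $(1-\alpha\mu/2)r+C\alpha\bar\delta$.

The initial value is $r_0\le B_D\|p-p^*\|\le B_D\rho$. By induction,
$$r_i\le(1-\alpha\mu/2)^ir_0+2C\bar\delta/\mu,$$
which stays below $1.2B_D\rho$ for small $c_0$. Choose $R$ with $(1-\alpha\mu/2)^RB_D/\sigma_D\le1/4$. Both claims follow from Lemma 5 and the nonexpansiveness of $\Pi_P$. ∎

### EC.2.4. Proof of Lemma 7

Run the policy for all $T$ periods without the stock-out rule. Let $T_{\rm lost}$ count the periods with $AY_t\not\le\gamma T$. Then
$$\mathrm{Reg}\le\mathbb E\Big[\sum_t(f(p^*)-f(p_t))+B_rT_{\rm lost}\Big].\tag{6}$$

*Learning.* Let $\varrho_j$ be the $L^6$ distance from $p^*$ at the start of epoch $j$. Then $\varrho_{j_0}\le\rho\le20\sqrt{\varepsilon_{j_0}}$, and Lemma 6 gives $\varrho_{j-1}\le\varrho_j/4+C\sqrt{\varepsilon_j}$. Hence $\varrho_j\le C\sqrt{\varepsilon_j}$, and $\|p_t-p^*\|_{L^6}\le C\sqrt{\varepsilon_j}$ throughout epoch $j$. The hypothesis on the $\tau_j$ now gives $t_1\le T/8$ and
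$$\mathbb E\sum_{t\le t_1}\|p_t-p^*\|^2\le CT\varepsilon,\qquad\sum_{t\le t_1}\|p_t-p^*\|_{L^6}\le CT\sqrt\varepsilon.\tag{7}$$
Let $\Xi=\max_t\|\sum_{t'\le t}(y_{t'}-D(p_{t'}))\|$. By (F2), $\|\Xi\|_{L^6}\le C\sigma\sqrt T\le CT\varepsilon$. With $\delta$ the error of the last call, define
$$\Delta=\|\tilde p_0-p^*\|+\delta+\|Y_{t_1}-t_1d^*\|/T+\sqrt{\Xi/T}.$$
Then $\|\Delta\|_{L^6}\le C\sqrt\varepsilon$. For a small constant $c_1$, Markov's inequality shows that the event $\Delta>c_1\rho$ contributes at most $CT\min\{1,\varepsilon^3/\rho^6\}$ to (6). Assume from now on that $\Delta\le c_1\rho$.

*Balancing.* By Lemma 5, $z$ and $z_1$ are within $C\Delta$ of $d^*$, and $\langle g^*,d^*-z\rangle\le C\Delta^2$. The first balancing step has length at most $C\Delta$, so its projection is inactive. Since $\|\hat D_0-D(\tilde p_0)\|\le\Delta^2$ and $\|\hat J-J(\tilde p_0)\|\le\sqrt\Delta$, Taylor expansion gives $\|D(\tilde p_1)-z_1\|\le C\Delta^{3/2}$.

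Next, $\|\hat D_1-D(\tilde p_1)\|\le C\Xi/T\le C\Delta^2$, and
$$z_2-\hat D_1=\frac{T-t_1}{T-t_2}(z_1-\hat D_1).$$
The second step thus has length at most $C\Delta^{3/2}$, and its projection is also inactive. Since $\|\hat J-J(\tilde p_1)\|\le C\sqrt\Delta$, we obtain $\|D(\tilde p_2)-z_2\|\le C\Delta^2$. Consequently, for $t\ge t_2$,
$$\Big\|Y_t-\frac{T-t}{T-t_2}Y_{t_2}-\frac{t-t_2}{T-t_2}Tz\Big\|\le CT\Delta^2.\tag{8}$$

*Stock-outs.* We have $\|Y_{t_2}-t_2d^*\|\le CT\Delta$, so $AY_{t_2}\le\frac34\gamma T$ for small $c_1$. No period up to $t_2$ is lost. For $t\ge t_2$, (8) and $Az\le\gamma$ give
$$\langle a_j,Y_t\rangle\le\gamma_jT-\gamma_{\min}(T-t)/4+CT\Delta^2.$$
Therefore $T_{\rm lost}\le1+CT\Delta^2$.

*Revenue.* The function $f-\langle g^*,D\rangle$ has a Lipschitz gradient that vanishes at $p^*$. Hence
$$f(p^*)-f(p)\le\langle g^*,d^*-D(p)\rangle+C\|p-p^*\|^2.$$
By (8) at $t=T$, $\|\sum_tD(p_t)-Tz\|\le CT\Delta^2$. Summing over $t$ bounds the bracket in (6) by
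$$C\Big(1+T\Delta^2+\sum_{t\le t_1}\|p_t-p^*\|^2\Big).$$
Its expectation is at most $CT\varepsilon$, by (7) and $T\varepsilon\ge1$. ∎

## EC.3. Proofs of results in Section 5

### EC.3.1. Proof of Theorem 1

In (a) and (c), take $U=I_N$ and $\Pi=\Pi_{\mathcal V}$. In (b), let the columns of $U$ be an orthonormal basis of $\mathcal V$, and take $\Pi=I_n$. In each case $\Pi_{\mathcal V}U=U\Pi$.

Draw $\theta$ from the prior of Lemma 2. After a stock-out, freeze the price and keep drawing the signs $\zeta_t$. The policy's observations are functions of the prices and these signs. Lemma 2 therefore applies with
$$b_{t,i}=\nu\sin\big((U^\top x_t)_i/h\big),\qquad\nu=4\beta h^2.$$

By Lemma 1 and $\nabla\psi_\theta(0)=\beta hU\theta$, we have $\|2x^*-\beta hU\Pi\theta\|\le\beta\|x^*\|$. In particular $\|x^*\|\le\beta h\|\Pi\theta\|$. Let $\bar x$ be the average of $x_1,\dots,x_T$, and put $\hat\theta=2U^\top\bar x/(\beta h)$. Then
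$$\|\Pi(\hat\theta-\theta)\|\le\frac{2\|\bar x-x^*\|}{\beta h}+\beta\|\Pi\theta\|.$$

Suppose that $\mathbb E\operatorname{tr}\Pi\Gamma\ge n/1024$. By Lemma 2, the left side has $L^2$ norm at least $10^{-4}\sqrt{n/\kappa}$. The prior has mean zero and variance $1/(2\kappa+3)$, so the last term has $L^2$ norm at most $10^{-5}\sqrt{n/\kappa}$. Lemma 1 and convexity then give
$$\mathbb E_\theta\mathrm{Reg}\ge\frac T2\,\mathbb E\|\bar x-x^*\|^2\ge\frac{cTnh^2}\kappa.\tag{9}$$

It remains to choose $h$ and verify the trace condition. When $U=I_N$, the entry $b_{t,i}$ changes only if the price of product $i$ changes. By Markov's inequality, the sequence $(b_t)$ is then slow with probability at least $1/2$.

(a) Take $h^4=\min\{N^{-4},\ N/((s\wedge N)T)\}$. Here $n=N$ and $\kappa=2$. Lemma 3(1) gives $\mathbb E\operatorname{tr}\Gamma\ge N/6$.

(b) Take $h^4=1/T$. Here $\kappa=2$, and $\operatorname{tr}\Gamma\ge n-\nu^2Tn\ge n/2$ on every path.

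(c) Take $h^4=N/(sT)$ and the subspace of Lemma 3(2), which does not depend on the policy. Then $\mathbb E\operatorname{tr}\Pi\Gamma\ge n/1024$.

In (b) and (c), $T\ge N^9$ ensures $h\le N^{-2}$. Substituting each value of $h$ into (9) proves the theorem. ∎

### EC.3.2. Proof of Theorem 2

In each part, take $\varepsilon=C_0\sqrt{W/T}$, with $W$ from Lemma 4 and $C_0$ a large constant. Then $\varepsilon\ge\sigma/\sqrt T$, so there are $O(\ln T)$ epochs. If $\varepsilon>\rho^2/100$, a constant price already satisfies (2). Otherwise we run Algorithm 3 and check the remaining hypothesis of Lemma 7.

(a) Let $k=N\wedge\lfloor cs\rfloor\ge2$ and $W=\sigma^2N^3/k$. In epoch $j$, use BlockEst$(k_j)$ with $k_j=\max\{2,\lceil2^{-j}k\rceil\}$. Each price changes at most $C(k+\ln T)\le s$ times. Moreover $\tau_j\varepsilon_j\le C2^{-j}W/\varepsilon$, so
$$\sum_j\tau_j\varepsilon_j\le CT\varepsilon/C_0^2\le T\varepsilon/8.$$
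This proves (2). The two stated consequences follow from $\varepsilon^2\le C\rho^6$ when $T\ge\sigma^2N^3/\rho^6$, and from $\min\{1,x^3\}\le x$.

(b) and (c) Use BlockEst$(2)$ in the epochs with $\varepsilon_j>N^{-4}$. In the other epochs, use TangentEst for (b). For (c), use LevelEst$(k)$ with $k=n\wedge\lfloor cs/\ln^2T\rfloor\ge2$. Each price changes at most $Cn\ln T\le s$ times in (b), and at most $Ck\ln^2T\le s$ times in (c).

In both cases $\sigma^2\le W\le\sigma^2N^6$. Since $T\ge\sigma^2N^{14}$,
$$\sum_j\tau_j\varepsilon_j\le C\sigma^2N^7+CW/\varepsilon\le C\sqrt{WT}\le T\varepsilon/8.$$
The horizon condition also gives $\varepsilon^2\le C\rho^6$. Thus (2) becomes $\mathrm{Reg}\le C\sqrt{WT}$, and substituting the two values of $W$ completes the proof. ∎
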